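\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mse}{MSE}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ex}{\mathbb E}
\newcommand{\Sm}{\mathbb S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Tc}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\widehat f}

\title{The price of tuning truncated kernel ridge regression\\ and other linear smoothers}
\author{Claude}
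\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated kernel ridge regression (TKRR) beats full kernel ridge regression on well-aligned targets, provided that its two parameters are matched to an alignment spectrum that is unknown. We determine what this matching costs in fixed design with Gaussian noise. For every kernel matrix, the minimax excess error over the best TKRR is of order $(\sigma^2/n)\log\log(16\kappa)$, where $\kappa\le n$ is an explicit function of the eigenvalues. Any rule that selects a single pair of parameters pays at least order $\sigma^2/\sqrt n$. The upper bound comes from an oracle inequality for an arbitrary family of linear smoothers, which need not be finite, ordered or commuting. Its leading constant is one, and its remainder is a local entropy of the family in a metric that does not involve the target. The same inequality gives one estimator that competes with all monotone spectral filters, up to $\sigma^2/n$ times the cube root of their degrees of freedom. We show that this remainder is optimal.
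\end{abstract}

\section{Introduction}

The error of a kernel method depends on how the target is spread over the eigenvectors of the kernel matrix. Amini, Baumgartner and Feng~\cite{abf} call this profile the \emph{alignment spectrum}. They show that truncated kernel ridge regression (TKRR), with a truncation level $r$ and a ridge parameter $\lambda$, exploits strong alignment better than full kernel ridge regression (KRR), and that its rate can approach the parametric rate $\sigma^2/n$. Their choice of $(r,\lambda)$ uses the alignment spectrum. They also show that the error can have several descents as a function of $r$ and of $\lambda$.

This leaves the question of how closely one can approach the bottom of such a regularization surface without knowing the alignment. We call the unavoidable excess error, in units of $\sigma^2/n$, the \emph{price of tuning}. Two general answers are available. A family of $N$ linear smoothers has price $O(\log N)$, and a totally ordered family, such as the ridge path, has price $O(1)$. The TKRR surface is neither finite nor ordered. The usual way to treat an infinite family is to chain over the fitted values. The metric then depends on the target, and for TKRR some targets put $n$ well-separated points in a single ball.

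We remove the target from the argument. The squared bias of a smoother $A$ is linear in $(I-A)^2$. Taking averages and extrapolations of this matrix therefore changes the bias in an exactly known way, and all the curvature moves to the variance, which does not depend on the target.

\medskip\noindent\textbf{Our main contributions}
\begin{enumerate}[(i)]\itemsep=0ex
\item We bound the price of tuning any family of linear smoothers by a one-sided local entropy in a target-free metric (Theorem~\ref{thm:upper}). The bounds for finite and for ordered families are special cases.
\item We prove a lower bound in terms of local packings (Theorem~\ref{thm:lower}). For filter families with regular entropy and values bounded away from one, the two bounds agree (Corollary~\ref{cor:lecam}).
\item We find the price of tuning TKRR for every kernel matrix, up to universal constants. It ranges from $1$ to $\log\log n$, and it is bounded under the polynomial decay assumed in~\cite{abf}. Selection rules pay at least order $\sqrt n$ (Theorem~\ref{thm:tkrr}).
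\item We show that competing with all monotone filters with at most $v$ degrees of freedom has price of order $v^{1/3}$, and that one estimator attains this for every $v$ (Theorem~\ref{thm:mono}).
\end{enumerate}

\noindent\textbf{Related work.}
Oracle inequalities with leading constant one and remainder $\log N$ were obtained for projections in~\cite{lb} and for affine estimators in~\cite{ds,drxz,bellec}. For ordered smoothers, Kneip~\cite{kneip} analyzed Mallows' $C_p$, and a logarithmic remainder for exponential weights was proved in~\cite{cgk}. The closest work is that of Bellec and Yang~\cite{by}, who showed that $Q$-aggregation tunes an ordered family at constant price. They chain in the target-dependent metric, which the ordering controls. For the class of all monotone filters, the results we know of have a remainder of order $\sqrt n$ or more in our units~\cite{bd,mfs}, or a leading constant $1+o(1)$~\cite{ct}. A separate line of work compares \emph{optimally tuned} truncation with other filters~\cite{dfku,amini,kim} and does not consider the price of tuning.

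Several of our tools have earlier sources. Lemma~\ref{lem:agg} modifies $Q$-aggregation~\cite{drxz,bellec}, whose localization for a fixed dictionary was studied in~\cite{mvz}. Replacing a chain by a dictionary of rescaled increments is inspired by Talagrand's convex hull description of generic chaining~\cite{tal}. Our entropy condition has the form used for minimum contrast estimators~\cite{bm}, and the triangle inequality for our metric is due to Sra~\cite{sra16,sra21}. For fixed dictionaries it is well known that selection is inferior to averaging~\cite{rt}.

\section{Kernel Ridge Regression and Linear Smoothers}

We observe
\[
y_i=f^*(x_i)+w_i,\quad i=1,\dots,n,\qquad w\sim N(0,\sigma^2I),
\]
with deterministic covariates, known $\sigma>0$ and arbitrary $f^*$. The error is measured by $\|f\|_n^2=\frac1n\sum_if(x_i)^2$, so we identify an estimator with its fitted values. A \emph{linear smoother} is a matrix $A$ with fitted values $Ay$. Put $\theta=(f^*(x_i)/\sigma)_i$ and $P_A=(I-A)^T(I-A)$. The mean squared error of $A$ is
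\begin{equation}\label{eq:risk}
\mse(A)=\frac{\sigma^2}{n}R(A),\qquad R(A)=n+\theta^TP_A\theta+\tr P_A-2\tr(I-A).
\end{equation}

Let $\Sm$ be the set of symmetric matrices with $0\preceq A\preceq I$. Replacing $A$ by $I-P_A^{1/2}$ keeps the bias and does not increase the variance, because $\tr(I-A)\le\tr P_A^{1/2}$. Raising the negative eigenvalues of the result to zero increases neither. Thus every linear smoother is dominated by a member of $\Sm$ (see~\cite{cohen}), and we only consider families in $\Sm$.

Let $K=U\diag(\mu)U^T$ be a fixed eigendecomposition of the normalized kernel matrix, with $\mu_1\ge\dots\ge\mu_n>0$. A \emph{filter} is a vector $h\in[0,1]^n$, identified with the smoother $U\diag(h)U^T$. The TKRR family is
\[
\Tc=\bigl\{h^{r,\lambda}:0\le r\le n,\ \lambda\in[0,\infty]\bigr\},\qquad
h_i^{r,\lambda}=\frac{\mu_i}{\mu_i+\lambda}1\{i\le r\}.
\]
With the alignment spectrum $\xi^*=\sigma U^T\theta/\sqrt n$, formula~\eqref{eq:risk} becomes $\mse(h)=\sum_i(1-h_i)^2(\xi_i^*)^2+\frac{\sigma^2}n\sum_ih_i^2$, as in~\cite[Theorem~1]{abf}.

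\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and $\#$ for cardinality. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal unless stated otherwise.

\section{The Price of Tuning}

\begin{definition}
The price of tuning a family $\Ac\subset\Sm$ is
\[
\Pi(\Ac)=\frac n{\sigma^2}\,\inf_{\fh}\,\sup_{f^*}\Bigl\{\ex\|\fh-f^*\|_n^2-\inf_{A\in\Ac}\mse(A)\Bigr\},
\]
where the first infimum is over all estimators.
\end{definition}

\subsection{A metric that does not involve the target}

For positive semidefinite matrices $P,P'$ and smoothers $A,B\in\Sm$, let
\[
\Gamma(P,P')=\tr\Bigl(\frac{P+P'}2\Bigr)^{1/2}-\frac{\tr P^{1/2}+\tr P'^{1/2}}2,\qquad d(A,B)=\Gamma(P_A,P_B)^{1/2}.
\]
The relation $P_B\preceq P_A$ says that $B$ has no more bias than $A$ for any target. We approximate smoothers from this side only.

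\begin{definition}\label{def:ladder}
A \emph{$t$-ladder} for $\Bc\subset\Sm$ consists of finite sets $\Lc_0,\dots,\Lc_q\subset\Sm$, with $q\ge3$, and for each $A\in\Bc$ a choice of $B_k(A)\in\Lc_k$ such that
\[
d(A,B_k(A))\le2^{-k}t,\qquad P_{B_0(A)}\preceq\dots\preceq P_{B_q(A)}\preceq P_A .
\]
Its \emph{cost} is
\[
\sum_{k=0}^q2^{-k}t\sqrt{\log\#\Lc_k}+\sup_{A\in\Bc}\tr(B_q(A)-A).
\]
A number $\rho\ge1$ is a \emph{critical radius} of $\Ac$ if, for all $t\ge\rho$ and $G\in\Ac$, the ball $\{A\in\Ac:d(A,G)\le t\}$ has a $t$-ladder of cost at most $2^{-10}t^2$.
\end{definition}

The cost is a one-sided version of Dudley's entropy sum. Its last term is nonnegative because the square root is operator monotone. Every family has a critical radius of order $\sqrt n$, as one sees by taking $B_k(A)=I$.

For filters, ladders can be built from covering numbers. Put
\[
d_H(h,h')^2=\sum_i\bigl(\sqrt{1-h_i}-\sqrt{1-h_i'}\bigr)^2 .
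\]
Let $N^+(\eps,\Bc)$ be the least size of a set of filters that contains, for each $h\in\Bc$, a filter $h'\ge h$ with $d_H(h,h')\le\eps$. It is at most the usual bracketing number.

\begin{proposition}\label{prop:geom}
The following hold.
\begin{enumerate}[(a)]\itemsep=0pt
\item $\Gamma^{1/2}$ is a metric, and $\|A-B\|_F^2\le8\,d(A,B)^2$ for $A,B\in\Sm$.
\item For filters, $\frac15d_H^2\le d^2\le\frac12d_H^2$.
\item A set $\Bc$ of filters has a $t$-ladder of cost at most $1+4\int_0^t\sqrt{\log N^+(\eps,\Bc)}\,d\eps$.
\end{enumerate}
\end{proposition}

\subsection{Upper and lower bounds}

\begin{theorem}[Oracle inequality]\label{thm:upper}
Let $\Ac_1,\Ac_2,\dots$ be finitely many subsets of $\Sm$, with critical radii $\rho_1,\rho_2,\dots$. There is an estimator $\fh$ such that, for every $f^*$,
\[
\ex\|\fh-f^*\|_n^2\le\min_m\Bigl\{\inf_{A\in\Ac_m}\mse(A)+C\,\frac{\sigma^2}n\bigl(\rho_m^2+\log m\bigr)\Bigr\}.
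\]
In particular, $\Pi(\Ac)\le C\rho^2$ for every critical radius $\rho$ of $\Ac$.
\end{theorem}

If $\Ac$ has $N$ members, the choice $\Lc_k=\Ac$ gives $\rho^2\lesssim1+\log N$. If $\Ac$ is a totally ordered set of filters, a ball of radius $t$ has $N^+(\eps)\lesssim(t/\eps)^2$ for $\eps\le t$ (see~\eqref{eq:chain}), which gives $\rho^2\lesssim1$. These are the two known bounds recalled in the introduction.

The lower bound applies when the family comes close to many Bayes rules whose priors are hard to tell apart.

\begin{theorem}\label{thm:lower}
Let $t,\beta\ge1$ and $N\ge e^{4\beta^2t^2}$. Let $G_1,\dots,G_N\in\Sm$, with each $I-G_j$ invertible, satisfy for $j\ne l$
\[
\|G_j-G_l\|_F\ge t,\qquad\|(I-G_j)^{-1/2}(G_j-G_l)(I-G_l)^{-1/2}\|_F\le\beta t .
\]
Suppose that there are $A_j\in\Ac$ with $\|(A_j-G_j)(I-G_j)^{-1/2}\|_F\le\eta$. Then
\[
\Pi(\Ac)\ge c_\beta t^2-\eta^2,\qquad c_\beta=\tfrac14e^{-1-8\beta^2}.
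\]
\end{theorem}

\begin{corollary}\label{cor:lecam}
Fix $\delta>0$, $b\ge1$ and $p\in(0,2)$, and let $\Ac$ be a set of filters with entries at most $1-\delta$. Suppose that $\log N^+(\eps,\Ac)\le b(S/\eps)^p$ for all $\eps>0$. Suppose also that, for $1\le\eps\le S/b$, the set $\Ac$ contains at least $\exp((S/\eps)^p/b)$ points at mutual Euclidean distance at least $\eps$. Then $\Pi(\Ac)\asymp S^{2p/(2+p)}$ for large $S$, with constants depending only on $\delta,b,p$.
\end{corollary}

For such a family the price is thus of order $\rho^2$, where $\rho$ solves the Le Cam equation $\log N^+(\rho,\Ac)\asymp\rho^2$.

\section{Unknown Target Alignment}

\subsection{The TKRR surface}

Define
\begin{equation}\label{eq:kappa}
\kappa=\max_{1\le k\le n}\ \min\Bigl\{\sum_{i\ge k}\frac{\mu_i^2}{\mu_k^2},\ \Bigl(\sum_{i<k}\frac{\mu_k}{\mu_i}\Bigr)^{-1}\Bigr\},
\end{equation}
with $1/0=\infty$, so that $1\le\kappa\le n$. The first entry is the effective length of the plateau of eigenvalues that starts at $\mu_k$. The second measures how far this plateau lies below all larger eigenvalues.

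\begin{theorem}\label{thm:tkrr}
For every $n\ge1$ and every spectrum $\mu$, the following hold.
\begin{enumerate}[(a)]
\item The family $\Tc$ has a critical radius with $\rho^2\lesssim\log\log(16\kappa)$, and
\[
\Pi(\Tc)\asymp\log\log(16\kappa).
\]
\item If $\fh$ is TKRR with any data-dependent choice of $(r,\lambda)$, then
\[
\sup_{f^*}\Bigl\{\ex\|\fh-f^*\|_n^2-\inf_{h\in\Tc}\mse(h)\Bigr\}\ge\frac{\sigma^2}n\bigl(c\sqrt{n-1}-1\bigr).
\]
\end{enumerate}
\end{theorem}

Suppose that $\mu_i\asymp i^{-\alpha}$, and let constants depend on this decay. For $k\ge2$, the second entry in~\eqref{eq:kappa} is at most $\mu_{k-1}/\mu_k\lesssim1$. Hence $\kappa\asymp\sum_i\mu_i^2/\mu_1^2$, and there are three regimes:
\begin{enumerate}
\item For $\alpha>1/2$, the price is of order $1$. This covers the polynomial alignment model of~\cite{abf}. Without knowing the alignment, one attains the error of the best TKRR up to an additive $O(\sigma^2/n)$, including in the over-aligned regime and its parametric limit.
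\item For $\alpha=1/2$, the price is of order $\log\log\log n$.
\item For $0\le\alpha<1/2$, the price is of order $\log\log n$, the largest possible.
\end{enumerate}
Fast overall decay does not guarantee a bounded price. One eigenvalue of order $1$ followed by $p$ eigenvalues of order $1/p$ gives $\kappa\gtrsim p$. By Theorem~\ref{thm:upper}, choosing among $N$ kernels as well adds only $O(\log N)$, even though their eigenvectors differ.

Part~(b) applies to $C_p$, cross-validation and marginal likelihood alike. In its proof, the $r$-regularization curve is a random walk, an extreme case of the multiple descent described in~\cite{abf}.

We can now explain the obstruction mentioned in the introduction. Take $\mu_i\xi_i^*$ proportional to $2^i$ and very large. For each $r\ge1$, choose $\lambda$ so that the mean of the fit has a prescribed norm. These $n$ mean vectors are separated by a constant multiple of that norm. The target-dependent metric thus has local entropy at least $\log n$ for every spectrum.

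\subsection{All monotone filters}

The filters of KRR, TKRR, iterated ridge regression and gradient flow are all nonincreasing. Let $\Mc$ be the set of all nonincreasing filters. Put $\df(h)=\sum_ih_i$ and $\Mc_v=\{h\in\Mc:\df(h)\le v\}$.

\begin{theorem}\label{thm:mono}
There is an estimator $\fh$ such that, for every $f^*$,
\[
\ex\|\fh-f^*\|_n^2\le\min_{h\in\Mc}\Bigl\{\mse(h)+C\,\frac{\sigma^2}n\bigl(1+\df(h)\bigr)^{1/3}\Bigr\}.
\]
Moreover, $\Pi(\Mc_v)\asymp v^{1/3}$ for all $1\le v\le n$.
\end{theorem}

The remainder contains no logarithm, and it does not depend on the eigenvalues or on the size of the target.

\section{Conclusion}

The price of not knowing the target is controlled by the geometry of the family being tuned. For TKRR it is determined by the isolated plateaus of the spectrum and never exceeds order $\log\log n$. Multiple descent makes it expensive to select one point of the regularization surface, but it does not prevent an aggregate from nearly matching the best point.

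\medskip\noindent\textbf{Limitations and extensions.}
We work in fixed design with Gaussian noise of known variance. The upper bounds use normality only through~\eqref{eq:mgf}. Theorems~\ref{thm:upper} and~\ref{thm:lower} agree in the cases treated above, but we do not claim that they agree for every family. They may differ when the entropy is concentrated at very fine scales, or when the filters vary only where they are close to one. Our estimator minimizes a quadratic function over a finite dictionary that can be very large, and we make no claim of computational efficiency. We have not optimized the constants.

\section{Proofs}

This section proves Theorem~\ref{thm:upper}. Proposition~\ref{prop:geom} is proved in Appendix~\ref{app:geom} and the other results in Appendix~\ref{app:rest}. We write $Y=y/\sigma=\theta+z$ with $z\sim N(0,I)$, so that $R(A)=\ex|AY-\theta|^2$.

The first lemma aggregates a finite dictionary under a local form of Kraft's inequality.

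\begin{lemma}\label{lem:agg}
Let $A_1,\dots,A_N\in\Sm$ and $\ell_1,\dots,\ell_N\ge0$ satisfy
\begin{equation}\label{eq:kraft}
\sum_j\exp\bigl(-\ell_j-d(A_j,A_k)^2/512\bigr)\le1\quad\text{for every }k .
\end{equation}
There is an estimator with $\ex|\widehat\theta-\theta|^2\le\min_k\{R(A_k)+256\,\ell_k\}$ for every $\theta$.
\end{lemma}

\begin{proof}
For symmetric matrices $M$ and $D$, put
\[
V(M)=|MY|^2-2\tr M,\qquad X(D)=\tr D-z^TDY,\qquad\|D\|_Y^2=|DY|^2+\|D\|_F^2 .
\]
The loss of the smoother $I-M$ is $L(M)=|z-MY|^2=|z|^2+V(M)+2X(M)$.

Let $\|D\|\le1/2$. The substitution $Y\mapsto(I+D)Y$ in the Gaussian density gives
\[
\det(I+D)\,\ex\exp\bigl(-z^TDY-\tfrac12|DY|^2\bigr)=1 .
\]
Since $\log\det(I+D)\ge\tr D-\|D\|_F^2$, we obtain
\begin{equation}\label{eq:mgf}
\ex\exp\bigl(X(D)-\|D\|_Y^2\bigr)\le1 .
\end{equation}

\emph{Combining two smoothers.}
Write $M_j=I-A_j$, $V_j=V(M_j)$ and $d_{jl}=d(A_j,A_l)$. Define
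\[
\bar M_{jl}=\frac{M_j+M_l}2,\qquad\widetilde M_{jl}=\Bigl(\frac{M_j^2+M_l^2}2\Bigr)^{1/2},\qquad E_{jl}=\widetilde M_{jl}-\bar M_{jl}.
\]
We have $\widetilde M_{jl}^2-\bar M_{jl}^2=(M_j-M_l)^2/4$. By operator monotonicity, $0\preceq E_{jl}\preceq I$, and by definition $\tr E_{jl}=d_{jl}^2$. Direct computation gives
\[
V(\bar M_{jl})=\frac{V_j+V_l}2-\frac14|(M_j-M_l)Y|^2,\qquad V(\widetilde M_{jl})=\frac{V_j+V_l}2-2d_{jl}^2 .
\]
Hence the midpoint $M_{jl}=(\bar M_{jl}+\widetilde M_{jl})/2$ satisfies
\begin{equation}\label{eq:pair}
V(M_{jl})=\frac{V_j+V_l}2-Q_{jl}-\frac14|E_{jl}Y|^2,\qquad Q_{jl}:=\frac18|(M_j-M_l)Y|^2+d_{jl}^2 .
\end{equation}

\emph{The estimator.}
Let $\pi$ be a measurable minimizer, over the probability simplex, of
\[
\sum_j\pi_j(V_j+256\ell_j)-\frac12\sum_{j,l}\pi_j\pi_lQ_{jl},
\]
and set $\widehat\theta=Y-\sum_{j,l}\pi_j\pi_lM_{jl}Y$. Fix $k$. The derivative of the objective in the direction of the $k$th vertex is nonnegative, so
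\[
\sum_j\pi_j(V_j+256\ell_j)-\sum_{j,l}\pi_j\pi_lQ_{jl}\le V_k+256\ell_k-\sum_j\pi_jQ_{jk}.
\]
Let $D_{jl}=M_{jl}-M_k$. The last inequality, the convexity of $L$ and~\eqref{eq:pair} yield
\begin{multline}\label{eq:basic}
|\widehat\theta-\theta|^2-L(M_k)-256\ell_k\\
\le\max_{j,l}\Bigl\{2X(D_{jl})-\frac14|E_{jl}Y|^2-\frac{Q_{jk}+Q_{lk}}2-128(\ell_j+\ell_l)\Bigr\}.
\end{multline}

\emph{The noise term.}
Proposition~\ref{prop:geom}(a) gives $\|M_j-M_k\|_Y^2\le8Q_{jk}$ and $\|E_{jl}\|_F^2\le d_{jl}^2\le2(Q_{jk}+Q_{lk})$. Since $2D_{jl}=(M_j-M_k)+(M_l-M_k)+E_{jl}$,
\[
\|D_{jl}\|_Y^2\le\tfrac34\bigl(10(Q_{jk}+Q_{lk})+|E_{jl}Y|^2\bigr)\le8(Q_{jk}+Q_{lk})+|E_{jl}Y|^2 .
\]
Put $Z_{jl}=2X(D_{jl})-\|D_{jl}\|_Y^2/32$. The right side of~\eqref{eq:basic} is then at most
\[
\max_{j,l}\bigl\{Z_{jl}-(d_{jk}^2+d_{lk}^2)/4-128(\ell_j+\ell_l)\bigr\}.
\]
As $\|D_{jl}\|\le1$, we may apply~\eqref{eq:mgf} to $D_{jl}/64$, which gives $\ex e^{Z_{jl}/128}\le1$. By Jensen's inequality, the expectation of the maximum is at most
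\[
128\log\Bigl(\sum_je^{-\ell_j-d_{jk}^2/512}\Bigr)^2\le0 .\qedhere
\]
\end{proof}

A fine net of an infinite family cannot serve as the dictionary, because its lengths $\ell_j$ would be too large. We instead magnify each small step of a ladder by a factor $s$. Competing with the magnified step at cost $\ell$ will amount to competing with the original step at cost $\ell/s$.

\begin{lemma}\label{lem:extra}
Let $B,B'\in\Sm$ with $P_B\preceq P_{B'}$, and let $s\ge1$. There is $B^{(s)}\in\Sm$ such that $d(B^{(s)},B)\le2s\,d(B,B')$ and, for every $\theta$,
\[
R(B^{(s)})-R(B)\le s\bigl(R(B')-R(B)\bigr)+8s^2d(B,B')^2 .
\]
\end{lemma}

\begin{proof}
Write $d=d(B,B')$, $P(s)=P_B+s(P_{B'}-P_B)$ and $\phi(s)=\tr P(s)^{1/2}-\tr P_B^{1/2}$. We use the identity
\begin{equation}\label{eq:int}
\tr P^{1/2}=\frac1{2\pi}\int_0^\infty\log\det(I+P/u)\,u^{-1/2}\,du .
\end{equation}
For fixed $u$, we have $\log\det(uI+P(s))-\log\det(uI+P_B)=\sum_i\log(1+sa_i)$. Here the $a_i$ are the eigenvalues of $(uI+P_B)^{-1/2}(P_{B'}-P_B)(uI+P_B)^{-1/2}$, which are nonnegative. The function $\log(1+sa)/s=\int_0^a(1+sx)^{-1}dx$ is convex in $s>0$. Hence $\phi(s)/s$ is convex.

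The chord of $\phi(s)/s$ over $[1/2,1]$ has slope $2\phi(1)-4\phi(1/2)=-4d^2$. Its chords over $[1,s]$ and $[s/2,s]$ have at least this slope. It follows that
\begin{equation}\label{eq:chords}
s\phi(1)-\phi(s)\le4s^2d^2,\qquad\Gamma(P(s),P_B)=\phi(s/2)-\phi(s)/2\le s^2d^2 .
\end{equation}
All terms of~\eqref{eq:risk} except the last are affine in $P_A$. So the first inequality in~\eqref{eq:chords} is the claimed risk bound for the smoother $I-P(s)^{1/2}$.

This smoother may have negative eigenvalues. Let $P^\circ$ be $P(s)$ with its eigenvalues capped at $1$, and put $B^{(s)}=I-(P^\circ)^{1/2}\in\Sm$. Capping increases neither the bias nor the variance.

Let $p_i$ and $p_i'\le1$ be the ordered eigenvalues of $P(s)$ and $P_B$. By Ky Fan's inequality, the spectrum of $P(s)+P_B$ is majorized by $(p_i+p_i')_i$. Concavity of the square root then gives $\Gamma(P(s),P_B)\ge\sum_i\Gamma(p_i,p_i')$. The scalar function $\Gamma(p,\cdot)$ is nonnegative and decreases on $[0,p]$. The sum is therefore at least $\sum_i\Gamma(p_i,p_i\wedge1)=\Gamma(P(s),P^\circ)$. The triangle inequality and~\eqref{eq:chords} give $d(B^{(s)},B)\le2sd$.
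\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $c_0=2^{-10}$. We first build a dictionary for one family $\Ac=\Ac_m$, with $\rho=\rho_m$.

\emph{A coarse net.}
For $t\ge\rho$, a $t$-ladder of cost at most $c_0t^2$ has $\log\#\Lc_3\le64c_0^2t^2$. So a ball of radius $t$ in $\Ac$ is a union of at most $\exp(64c_0^2t^2)$ sets of diameter at most $t/4$. Each of them lies in a ball of $\Ac$ of radius $t/4$. Iterating until the diameters fall below $\rho$, we see that the original ball contains at most $\exp(70c_0^2t^2)$ points at mutual distance at least $\rho$.

Let $\Gc\subset\Ac$ be a maximal set of such points. It is finite because $d^2\le n$ on $\Sm$. For any $A'\in\Sm$ and $u>0$, the points of $\Gc$ within distance $u$ of $A'$ lie within $2u$ of each other. Their number is thus at most $\exp(280c_0^2u^2)\le\exp(u^2/2048)$. Summing over the shells $i\le d(G,A')^2<i+1$ gives
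\begin{equation}\label{eq:net}
\sum_{G\in\Gc}\exp\bigl(-d(G,A')^2/1024\bigr)\le C\qquad\text{for all }A'\in\Sm .
\end{equation}

\emph{The dictionary.}
For each $G\in\Gc$, take a $\rho$-ladder of cost at most $c_0\rho^2$ for the ball of radius $\rho$ around $G$. With the convention $\#\Lc_{-1}=1$, put
\[
\eps_k=2^{-k}\rho,\qquad\nu_k=\rho^2+k+\log\#\Lc_{k-1}+\log\#\Lc_k,\qquad s_k=\sqrt{\nu_k}/\eps_k\ge2^k .
\]
The bound on the cost implies
\begin{equation}\label{eq:dudley}
\nu_0\le2\rho^2,\qquad\sum_{k=1}^q\eps_k\sqrt{\nu_k}\le C\rho^2 .
\end{equation}
Let $A$ range over the ball. The dictionary elements of level $0$ are the smoothers $B_0(A)$. Those of level $k\ge1$ are obtained by applying Lemma~\ref{lem:extra} to the pairs $(B_{k-1}(A),B_k(A))$ with $s=s_k$. There are at most $e^{\nu_k-k}$ elements of level $k$. We have $d(B_{k-1}(A),B_k(A))\le3\eps_k$, and every $B_k(A)$ is within $2\rho$ of $G$. So each element of level $k$ is within $6\sqrt{\nu_k}+2\rho\le8\sqrt{\nu_k}$ of $G$.

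Give each element $B$ of level $k$ the length
\[
\ell=2\nu_k+\tau_m,\qquad\tau_m=C_1+2\log(m+1).
\]
For any $A'\in\Sm$, we have $d(B,A')^2\ge\frac12d(G,A')^2-64\nu_k$. The contribution of $\Ac_m$ to the sum in~\eqref{eq:kraft}, centered at $A'$, is therefore at most
\[
e^{-\tau_m}\sum_{G\in\Gc}e^{-d(G,A')^2/1024}\sum_ke^{\nu_k-k}\,e^{-2\nu_k+\nu_k/8}\le\frac{Ce^{-C_1}}{(m+1)^2},
\]
by~\eqref{eq:net}. For a large universal $C_1$, the union of the dictionaries over $m$ satisfies~\eqref{eq:kraft}. Let $\widehat\theta$ be the estimator of Lemma~\ref{lem:agg}, and let $\widehat R=\ex|\widehat\theta-\theta|^2$.

\emph{Climbing the ladder.}
Fix $A\in\Ac_m$ and a point $G\in\Gc$ within $\rho$ of it. Write $B_k=B_k(A)$ and $e_k=\widehat R-R(B_k)$. Lemma~\ref{lem:agg} gives $e_0\le256(2\nu_0+\tau_m)$. For $k\ge1$, Lemmas~\ref{lem:agg} and~\ref{lem:extra} give
\[
e_{k-1}\le s_k(e_{k-1}-e_k)+72s_k^2\eps_k^2+256(2\nu_k+\tau_m).
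\]
After division by $s_k$, this implies
\[
e_k\le(1-1/s_k)e_{k-1}+584\,\eps_k\sqrt{\nu_k}+256\cdot2^{-k}\tau_m .
\]
By induction and~\eqref{eq:dudley}, $e_q\le C(\rho^2+\tau_m)$. Finally, $P_{B_q}\preceq P_A$ and~\eqref{eq:risk} give $R(B_q)-R(A)\le2\tr(B_q-A)\le2c_0\rho^2$. Thus $\widehat R\le R(A)+C(\rho_m^2+\log m)$, and the estimator with fitted values $\sigma\widehat\theta$ satisfies the theorem.
\end{proof}

\appendix

\section{Properties of the metric}\label{app:geom}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
(a) For positive definite $W,W'$, let $S(W,W')=\log\det\frac{W+W'}2-\frac12\log\det(WW')$. Sra~\cite{sra16} proved that $S^{1/2}$ is a metric. By~\eqref{eq:int},
\[
\Gamma(P,P')=\frac1{2\pi}\int_0^\infty S(uI+P,uI+P')\,u^{-1/2}du,
\]
so $\Gamma^{1/2}$ is a metric by Minkowski's inequality. Next, let $\bar M=I-(A+B)/2$ and $\widetilde M=((P_A+P_B)/2)^{1/2}$. Since $\widetilde M^2-\bar M^2=(A-B)^2/4$, we have $0\preceq\bar M\preceq\widetilde M\preceq I$, and
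\[
\tfrac14\|A-B\|_F^2=\tr\bigl[(\widetilde M-\bar M)(\widetilde M+\bar M)\bigr]\le2\tr(\widetilde M-\bar M)=2d(A,B)^2 .
\]

(b) For $a,b\ge0$, not both zero,
\[
\Gamma(a^2,b^2)=\frac{(a-b)^2/4}{\sqrt{(a^2+b^2)/2}+(a+b)/2}.
\]
The denominator lies between $a+b$ and $\frac54(a+b)$. Also, $(a-b)^2/(a+b)$ lies between $(\sqrt a-\sqrt b)^2$ and twice this number. Now sum over the coordinates.

(c) Take optimal one-sided covers at the radii $\eps_j=2^{-j}t$, and let $h^{(j)}\ge h$ be the approximation of $h$ at radius $\eps_j$. Let $B_k(h)$ be the coordinatewise minimum of $h^{(0)},\dots,h^{(k)}$. These filters decrease with $k$ and lie between $h$ and $h^{(k)}$. By~(b) they form a $t$-ladder, with $\log\#\Lc_k\le\sum_{j\le k}\log N^+(\eps_j,\Bc)$. The sum in its cost is at most
\[
2\sum_j\eps_j\sqrt{\log N^+(\eps_j,\Bc)}\le4\int_0^t\sqrt{\log N^+(\eps,\Bc)}\,d\eps .
\]
By~(a), the trace term is at most $\sqrt{8n}\,\eps_q$, which is at most $1$ for large $q$.
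\end{proof}

\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J$ be uniform on $\{1,\dots,N\}$, and given $J$ draw $\theta\sim N(0,(I-G_J)^{-1}-I)$. Then $Y\mid J\sim N(0,(I-G_J)^{-1})$ and $\ex[\theta\mid Y,J]=G_JY$. Let $J'$ be a copy of $J$ that is conditionally independent of it given $Y$. Every estimator satisfies
\[
\ex|\widehat\theta-\theta|^2-\ex|A_JY-\theta|^2=\ex|\widehat\theta-G_JY|^2-\ex|(A_J-G_J)Y|^2\ge\tfrac12\ex|(G_J-G_{J'})Y|^2-\eta^2 .
\]
Since $\ex|A_JY-\theta|^2\ge\ex\inf_{A\in\Ac}R(A)$, the right side is a lower bound on $\Pi(\Ac)$. Put $\eps=e^{-1-8\beta^2}$. It suffices to show that the event $\Omega=\{|(G_J-G_{J'})Y|^2\le\eps t^2\}$ has probability at most $1/2$.

Let $\mathbb P_0$ be the law under which $J'$ is instead uniform and independent of $(J,Y)$. For $D=G_j-G_l$ with $j\ne l$, we have $\|D\|\le1$ and $\|D\|_F\ge t$. The covariance of $Y$ given $J=j$ dominates $I$. Markov's inequality for $\exp(-|DY|^2/(2\eps))$ therefore gives
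\[
\mathbb P(|DY|^2\le\eps t^2\mid J=j)\le e^{t^2/2}\det(I+D^2/\eps)^{-1/2}\le(e\eps)^{t^2/2},
\]
where we used $1+x/\eps\ge\eps^{-x}$ on $[0,1]$. Hence $\mathbb P_0(\Omega)\le1/N+e^{-4\beta^2t^2}\le2e^{-4\beta^2t^2}$.

The Kullback--Leibler divergence of the true law from $\mathbb P_0$ is the mutual information of $J$ and $Y$. This is at most the largest symmetrized divergence between two conditional laws of $Y$, namely
\[
\max_{j,l}\tfrac12\|(I-G_j)^{-1/2}(G_j-G_l)(I-G_l)^{-1/2}\|_F^2\le\beta^2t^2/2 .
\]
The data processing inequality gives
\[
\mathbb P(\Omega)\le\frac{\beta^2t^2/2+\log2}{4\beta^2t^2-\log2}<\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lecam}]
Constants here depend on $\delta,b,p$. By Proposition~\ref{prop:geom}(c), there are $t$-ladders of cost at most $1+CS^{p/2}t^{1-p/2}$. So $CS^{p/(2+p)}$ is a critical radius.

For the lower bound, put $t=cS^{p/(2+p)}$ and $b'=(2b^2)^{1/p}$. Take the assumed $t$-separated set and a one-sided cover at radius $b't$. One cell of the cover contains at least $\exp((S/t)^p/(2b))$ of the separated points. Its Euclidean diameter is at most $4b't$. For small $c$, Theorem~\ref{thm:lower} applies with $\beta=4b'/\delta$ and $\eta=0$.
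\end{proof}

From now on we use coordinates in the eigenbasis of $K$. We need the following fact:
\begin{equation}\label{eq:const}
\Pi(\Ac)\ge e^{-9}\quad\text{if $\Ac$ contains the filters $0$ and }(1,0,\dots,0).
\end{equation}
Indeed, the best risk in $\Ac$ is $0$ at $\theta=0$ and at most $1$ at $\theta=(3,0,\dots,0)$. Suppose that an estimator has risk at most $e^{-9}$ at the first point. The likelihood ratio between the two points has second moment $e^9$, so by Cauchy--Schwarz $|\ex\widehat\theta_1|\le1$ at the second point. Its risk there is at least $4$.

\begin{proof}[Proof of Theorem~\ref{thm:tkrr}]
\textbf{Upper bound in part~(a).}
Let $g(x)=1-(1+x)^{-1/2}$. This function is increasing and concave, and $0\le g(x)\le x$. Put $\varphi_i^{r,\lambda}=g(\mu_i/\lambda)1\{i\le r\}$. Then $d_H$ on $\Tc$ is the Euclidean distance between these vectors. Let $\Bc\subset\{0,\dots,n\}\times[0,\infty]$ be the compact parameter set of a $d$-ball of radius $t\ge1$. Its $d_H$-diameter is at most $\Delta=5t$.

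\emph{Rectangles.}
Define the width of a rectangle $[r_-,r_+]\times[\lambda_-,\lambda_+]$ as $|\varphi^{r_+,\lambda_-}-\varphi^{r_-,\lambda_+}|$. For coordinatewise ordered vectors $u\le u'\le u''$,
\begin{equation}\label{eq:chain}
|u''-u'|^2\le|u''-u|^2-|u'-u|^2 .
\end{equation}
Hence a totally ordered set of diameter $W$ splits into at most $1+4W^2/\eps^2$ intervals of diameter at most $\eps/2$.

Apply this to the edges $r\mapsto\varphi^{r,\lambda_-}$ and $\lambda\mapsto\varphi^{r_+,\lambda}$ of a rectangle of width $W$. The subrectangle $[r_1,r_2]\times[\lambda_1,\lambda_2]$ has width at most
\[
|\varphi^{r_2,\lambda_-}-\varphi^{r_1,\lambda_-}|+|\varphi^{r_+,\lambda_1}-\varphi^{r_+,\lambda_2}|,
\]
and its corner $(r_2,\lambda_1)$ dominates all its filters. So the rectangle has $N^+(\eps)\le(1+4W^2/\eps^2)^2$.

Call a subset of $\Bc$ \emph{simple} if it has one of the following properties:
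\begin{enumerate}[(S1)]\itemsep=0pt
\item $r$ is constant on it;
\item its values of $\lambda$ lie in $[a,2a]$ for some $0<a<\infty$;
\item for some $k<n$, all its points satisfy $r\ge k$ and $\lambda^2\ge\sum_{i>k}\mu_i^2$.
\end{enumerate}
The bounding rectangle of a simple set has width at most $\sqrt5\Delta$. To see this, note that the coordinates $i\le r_-$ contribute at most $\Delta^2$ to the squared width. The other coordinates contribute $0$ under (S1) and at most $1$ under (S3). Under (S2), take a point $(r_+,\lambda)$ of the set. Then $g(\mu_i/\lambda_-)\le2g(\mu_i/\lambda)$, and comparison with a point having $r=r_-$ bounds their contribution by $4\Delta^2$.

\emph{Counting simple sets.}
Let $(r^*,\Lambda)\in\Bc$ have the largest ridge parameter, and let $\varphi^*$ be its vector. The points with $\lambda>\Lambda/4$ form at most two sets of type (S2).

For a point with $\lambda\le\Lambda/4$, let $k=\#\{i\le r:\mu_i>\lambda\}$, and define $k^*$ in the same way for $(r^*,\Lambda)$. Consider an index $i$ with $\min(k,k^*)<i\le\max(k,k^*)$. There are two cases. In the first, one of $\varphi_i,\varphi_i^*$ is zero and the other exceeds $g(1)>1/6$. In the second, $x=\mu_i/\Lambda\le1$ and $\varphi_i-\varphi_i^*\ge g(\max(4x,1))-g(x)\ge1/6$. Thus $|k-k^*|\le36\Delta^2$.

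Fix one of these $O(\Delta^2)$ values of $k$. The points with $r=k$ form a set of type (S1). The points with $r>k$ and $\lambda^2\ge\sum_{i>k}\mu_i^2$ form a set of type (S3). All remaining points satisfy
\[
\mu_{k+1}\le\lambda<\Bigl(\sum_{i>k}\mu_i^2\Bigr)^{1/2},\qquad\lambda<\mu_i\ \text{ for }i\le k .
\]
If two of them have $\lambda'\ge4\lambda$, then for $i\le k$
\[
\varphi_i-\varphi_i'\ge\sqrt{\lambda'/(2\mu_i)}-\sqrt{\lambda'/(4\mu_i)}\ge\tfrac15\sqrt{\lambda'/\mu_i},
\]
so that $\lambda'\sum_{i\le k}\mu_i^{-1}\le25\Delta^2$. The remaining points whose $\lambda$ is within a factor $8$ of the infimum form three sets of type (S2). All the others satisfy the last bound, and hence $1\le\lambda/\mu_{k+1}\le25\Delta^2\kappa$ by~\eqref{eq:kappa}. They form $O(\log(\Delta\kappa))$ sets of type (S2).

Altogether, $N^+(\eps,\Bc)\le Ct^2\log(5t\kappa)\,(t/\eps)^4$ for $\eps\le t$. Proposition~\ref{prop:geom}(c) gives a $t$-ladder of cost at most $Ct\sqrt{\log t+\log\log(16\kappa)}$. This is at most $2^{-10}t^2$ once $t^2\ge C\log\log(16\kappa)$, and Theorem~\ref{thm:upper} gives the upper bound.

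\medskip\noindent\textbf{Lower bound in part~(a).}
By~\eqref{eq:const}, we may assume that $\kappa$ exceeds a large constant. Let $k$ attain the maximum in~\eqref{eq:kappa}. Rescaling $\mu$ does not change $\Tc$, so assume $\mu_k=1$. Put
\[
N=\Bigl\lfloor\frac{\log\kappa}{2\log16}\Bigr\rfloor,\qquad t^2=\frac{\log N}{64}\ge1,\qquad S(r)=\sum_{i=k}^r\mu_i^2 .
\]
The increments of $S$ are at most $1$, and $S(n)\ge\kappa\ge4t^216^N$. For $j=1,\dots,N$, we can therefore choose $r_j$ with $S(r_j)\in[4t^216^j,\,4t^216^j+1]$. Let $A_j=h^{r_j,4^j}$. Let $G_j$ agree with $A_j$ on the coordinates $i\ge k$, and with $A_N$ on the coordinates $i<k$.

For $k\le i\le r_j$, the $i$th entry of $G_j$ lies between $\frac45\mu_i4^{-j}$ and $\mu_i4^{-j}$, and it is at most $1/5$. So for $j<l$,
\[
t^2\le\tfrac{16}{25}\,16^{-l}\bigl(S(r_l)-S(r_j)\bigr)\le\|G_j-G_l\|_F^2\le16^{-j}S(r_j)+16^{-l}S(r_l)\le10t^2 .
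\]
The hypotheses of Theorem~\ref{thm:lower} on the $G_j$ thus hold with $\beta=4$. On the coordinates $i<k$ we have $0\le1-A_j\le1-G_j$, which gives
\[
\|(A_j-G_j)(I-G_j)^{-1/2}\|_F^2\le\sum_{i<k}\frac{4^N}{\mu_i+4^N}\le\frac{4^N}\kappa\le1 .
\]
Hence $\Pi(\Tc)\ge ct^2-1\gtrsim\log\log\kappa$.

\medskip\noindent\textbf{Part~(b).}
Let $\theta_1=b$, and let $\theta_2,\dots,\theta_n$ be independent $N(0,1)$ variables. Given $Y$, the expected loss of a filter $h$ is
\[
(h_1Y_1-b)^2+\sum_{i\ge2}\bigl((h_i-\tfrac12)^2Y_i^2+\tfrac12\bigr).
\]
Let $b\to\infty$ with $z_1,Y_2,\dots,Y_n$ fixed. If this quantity stays bounded along a sequence in $\Tc$, then $h_1\to1$. Hence $\lambda\to0$, and $(h_i-\frac12)^2\to\frac14$ for every $i$. By Fatou's lemma, the Bayes risk of any selection rule has lower limit at least $\ex\sum_{i\ge2}(Y_i^2/4+1/2)=n-1$.

On the other hand, the choices $\lambda=0$ and $r\in\{1,n\}$ give, for every $b$,
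\[
\ex\inf_{h\in\Tc}R(h)\le\ex\min(1+\chi^2_{n-1},n)=n-\tfrac12\ex|\chi_{n-1}^2-(n-1)|\le n-c\sqrt{n-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $v\ge1$ be an integer and $h\in\Mc_v$. The sequence $\varphi_i=1-\sqrt{1-h_i}$ is nonincreasing, and $\varphi_i\le h_i\le\min(1,v/i)$. Split the indices into the blocks $I_0=[1,v]$ and $I_j=(2^{j-1}v,2^jv]$ for $j\ge1$. The block $I_j$ has at most $2^jv$ indices, and $\varphi_i\le2^{1-j}$ on it.

Monotone functions with values in $[0,1]$ have bracketing entropy at most $C/\eps$ in $L^2$ of any probability measure~\cite[Theorem~2.7.5]{vw}. Apply this on $I_j$ with Euclidean accuracy $\eps_j=2^{-1-j/4}\eps$. Since $\sum_j\eps_j^2\le\eps^2$, the upper brackets give
\[
\log N^+(\eps,\Mc_v)\le C\sum_{j\ge0}\frac{2^{-j}\sqrt{2^jv}}{\eps_j}\le\frac{C\sqrt v}\eps .
\]
By Proposition~\ref{prop:geom}(c), there are $t$-ladders of cost at most $1+Cv^{1/4}t^{1/2}$. So $Cv^{1/6}$ is a critical radius. Theorem~\ref{thm:upper}, with $\Ac_m=\Mc_{2^m}$ for $1\le m\le1+\log_2n$, proves the oracle inequality and the upper bound on the price.

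For the lower bound, \eqref{eq:const} lets us assume that $v$ is large. Put $k=\lceil4v^{1/3}\rceil$ and $m=\lfloor v/k\rfloor$, and divide the first $km$ indices into $k$ consecutive blocks of length $m$. For $\omega\in\{0,1\}^k$, let $h^\omega$ equal $(k-j+\omega_j)/(2k)$ on block $j$ and zero after the last block. Then $h^\omega\in\Mc_v$ and $h^\omega\le1/2$.

The Varshamov--Gilbert bound~\cite[Lemma~2.9]{tsy} provides at least $2^{k/8}$ vectors $\omega$ at mutual Hamming distance at least $k/8$. With $t^2=m/(32k)$, the squared distances between their filters lie in $[t^2,8t^2]$. Since $k^3\ge64v$, we have $2^{k/8}\ge e^{144t^2}$. Theorem~\ref{thm:lower}, with $\beta=6$ and $\eta=0$, gives $\Pi(\Mc_v)\ge ct^2\gtrsim v^{1/3}$.
\end{proof}

\end{document}
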